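# A SHORT CONVERGENCE PROOF FOR GENERALIZED SOR-LIKE ITERATION METHODS ASSOCIATED WITH CIRCULAR CONES

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin showed that, under an explicit condition on the splitting and the relaxation parameter, the generalized SOR-like iteration for absolute value equations associated with circular cones reduces every nonzero error in a weighted Euclidean norm. We prove this theorem, under the same condition, by completing a square and applying the Cauchy–Schwarz inequality once. The proof is self-contained, uses no eigenvalues, and is valid for any closed convex cone. The slack in Lin's condition gives an explicit contraction factor.

**Keywords** Circular cone, absolute value equation, SOR-like iteration, contraction.

**MSC(2010)** 65F10, 65H10.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, consider the equation

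$$Ax+B|x|=b,\qquad |x|:=x_++x_-. \tag{1.1}$$

Here $x_+$ is the projection of $x$ onto a nonempty closed convex cone $\mathcal L\subseteq\mathbb R^n$, and $x_-$ is the projection of $-x$ onto the dual cone

$$\mathcal L^*=\{w:\langle w,z\rangle\ge0\ \text{for all } z\in\mathcal L\}.$$

The case of interest is a product $\mathcal L=\mathcal L^{n_1}_{\theta_1}\times\cdots\times\mathcal L^{n_r}_{\theta_r}$ of circular cones

$$\mathcal L^{n_i}_{\theta_i}=\{(s,z)\in\mathbb R\times\mathbb R^{n_i-1}:\|z\|\le s\tan\theta_i\},\qquad 0<\theta_i<\frac\pi2 .$$

Duals of products and projections onto products are taken block by block, so (1.1) is then exactly the equation studied by Lin [8]. The choice $\theta_i=\pi/4$ for all $i$ gives the second-order cone equation of [4]. The choice $n_i=1$ for all $i$ gives Rohn's componentwise equation [12]. For Newton-type methods associated with circular cones, see [10, 13].

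In [5], Ke and Ma introduced the SOR-like iteration for the componentwise equation with $B=-I$, and proved that its error decreases in a weighted norm for suitable parameters. Chen, Yu and Han [3] reproved that theorem by calculating the largest eigenvalue of a $2\times2$ Gram matrix. Lin [8] extended the method and the theorem to circular cones and general splittings. Lin's proof quotes the nonexpansiveness of $|\cdot|$ from [6], transforms the error estimates by two nonnegative matrices, forms a Gram matrix, and locates its eigenvalues from their sum and product. For componentwise equations, spectral radius arguments [7, 9] give convergence and unique solvability under weaker conditions, but they do not give a decrease of the weighted error at each step.

In this paper, we give a direct proof of Lin's main result [8, Theorem 3.2] and of its companion [8, Theorem 3.1]. We retain the weighted norm and the two triangle inequalities of [5, 8]. Our observation is that, once a square is completed, Lin's condition is exactly what the Cauchy–Schwarz inequality requires. The whole matrix analysis is thereby replaced by the four-line estimate (3.9). We also prove the nonexpansiveness of $|\cdot|$ from the definition, by a classical argument that needs no spectral decomposition of the cone.

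Section 2 treats the absolute value, and Section 3 proves the two theorems. Section 4 tests the sharpness of the estimate, and Section 5 concludes. Throughout, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

## 2. Preliminaries

We need one fact about the cone. It is the standard nonexpansiveness of the reflection $x\mapsto 2x_+-x$ (see [2, Chapter 4]). The first part of the proof is Moreau's decomposition [11], which was also used in connection with absolute value equations in [1].

**Proposition 2.1.** *For all $x,y\in\mathbb R^n$, we have $\|\,|x|-|y|\,\|\le\|x-y\|$.*

**Proof.** Put $d=x_+-x$. For $z\in\mathcal L$, the definition of $x_+$ shows that $t=0$ minimizes $\|d+tz\|^2$ over $t\ge0$, and even over $t\ge-1$ when $z=x_+$. Hence $d\in\mathcal L^*$ and $\langle d,x_+\rangle=0$. For $w\in\mathcal L^*$, it follows that

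$$\|w+x\|^2=\|w-d\|^2+2\langle w,x_+\rangle+\|x_+\|^2\ge\|x_+\|^2,$$

with equality at $w=d$. Thus $d=x_-$, so that $x=x_+-x_-$ and $\langle x_+,x_-\rangle=0$.

The same holds for $y$, and therefore

$$\|x-y\|^2-\|\,|x|-|y|\,\|^2=-4\langle x_+-y_+,\,x_--y_-\rangle=4\langle x_+,y_-\rangle+4\langle y_+,x_-\rangle\ge0.\qquad\square$$

## 3. Generalized SOR-like iteration methods

Let $A=M-N$ with $M$ nonsingular, and let $\omega>0$.

**Method 3.1** ([8]). Starting from any $x^{(0)},y^{(0)}\in\mathbb R^n$, compute for $k=0,1,2,\ldots$

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega M^{-1}\big(Nx^{(k)}-y^{(k)}+b\big),\\ y^{(k+1)}=(1-\omega)y^{(k)}+\omega B|x^{(k+1)}|.\end{cases}\tag{3.1}$$

A pair $(x^*,y^*)$ is a fixed point of (3.1) exactly when $Ax^*+y^*=b$ and $y^*=B|x^*|$. Fixed points therefore correspond one-to-one to solutions of (1.1). We write $a=|1-\omega|$ and use the constants of [8]:

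$$\xi=\|M^{-1}\|,\qquad \eta=\|M^{-1}N\|,\qquad \zeta=\|B\|,$$

$$\varphi=a+\omega\eta,\qquad \delta=\omega^2\xi\zeta,\qquad \psi=a+\delta .$$

Let $(e_k^x,e_k^y)$ be the difference of any two sequences generated by (3.1). When one of them is constantly equal to $(x^*,y^*)$, this is the iteration error considered in [8]. Subtracting the two recursions and applying the triangle inequality and Proposition 2.1, we get

$$\|e^x_{k+1}\|\le\varphi\|e_k^x\|+\omega\xi\|e_k^y\|,\qquad \|e^y_{k+1}\|\le a\|e_k^y\|+\omega\zeta\|e^x_{k+1}\|. \tag{3.2}$$

Two provisos are implicit in [8], and we state them below. A strict decrease requires a nonzero error, and the weighted norm is defined only when $B\ne0$.

**Theorem 3.1.** *Let*

$$E_k=\begin{pmatrix}\|e_k^x\|\\ \|e_k^y\|\end{pmatrix},\qquad T=\begin{pmatrix}\varphi&\omega\xi\\ \omega\zeta\varphi&\psi\end{pmatrix}.$$

*Then $\|E_{k+1}\|\le\|T\|\,\|E_k\|$. In particular, $\|E_{k+1}\|<\|E_k\|$ if $\|T\|<1$ and $E_k\neq0$.*

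**Proof.** Substituting the first inequality of (3.2) into the second gives $0\le E_{k+1}\le TE_k$ entrywise. Now take norms. $\square$

The main theorem also follows directly from (3.2).

**Theorem 3.2.** *Let $B\ne0$, and define*

$$|||(e^x,e^y)|||=\sqrt{\|e^x\|^2+(\omega\zeta)^{-2}\|e^y\|^2}.$$

*Suppose that*

$$2\varphi^2+\delta^2+\psi^2<\min\{1+\varphi^2(1-\omega)^2,\ 2\}. \tag{3.3}$$

*Then $\Delta:=1+\varphi^2a^2-2\varphi^2-\delta^2-\psi^2$ is positive, and*

$$|||(e^x_{k+1},e^y_{k+1})|||^2\le(1-\Delta)\,|||(e^x_k,e^y_k)|||^2,\qquad k=0,1,2,\ldots. \tag{3.4}$$

*In particular, whenever $(e_k^x,e_k^y)\ne0$,*

$$|||(e^x_{k+1},e^y_{k+1})|||<|||(e^x_k,e^y_k)|||. \tag{3.5}$$

**Proof.** Let $u=\|e_k^x\|$ and $v=\|e_k^y\|/(\omega\zeta)$, and let $\tilde u,\tilde v$ be the same quantities at step $k+1$. Then (3.2) reads

$$\tilde u\le\varphi u+\delta v,\qquad \tilde v\le\tilde u+av. \tag{3.6}$$

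Put $m=\delta+a/2$ and $c=1-a^2/2$. By (3.3), we have $\Delta>0$ and $a^2\le\psi^2<2$, so $0<c\le1$. Since $\delta^2+\psi^2=2m^2+a^2/2$, the definition of $\Delta$ becomes

$$2(c\varphi^2+m^2)=c-\Delta. \tag{3.7}$$

The Cauchy–Schwarz inequality gives

$$(\varphi u+mv)^2\le(c\varphi^2+m^2)(u^2/c+v^2). \tag{3.8}$$

Completing the square and using (3.6)–(3.8), we obtain

$$\begin{aligned}\tilde u^2+\tilde v^2&\le\tilde u^2+(\tilde u+av)^2=2(\tilde u+av/2)^2+(1-c)v^2\\ &\le2(\varphi u+mv)^2+(1-c)v^2\\ &\le(c-\Delta)(u^2/c+v^2)+(1-c)v^2\\ &=u^2+v^2-\Delta\,(u^2/c+v^2).\end{aligned}\tag{3.9}$$

As $c\le1$, the last line is at most $(1-\Delta)(u^2+v^2)$. $\square$

The two sequences were arbitrary, so under the hypotheses of Theorem 3.2 one step of (3.1) is a contraction of $(\mathbb R^{2n},|||\cdot|||)$. By the contraction mapping principle, (1.1) has exactly one solution $x^*$, and $(x^{(k)},y^{(k)})$ converges linearly to $(x^*,B|x^*|)$ from every starting pair. This is the convergence statement of [8], where the existence of $x^*$ is assumed.

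**Remark 3.1.** The rate in [8] is expressed through the norm of $\widehat T=\begin{pmatrix}\varphi&\delta\\ \varphi&\psi\end{pmatrix}$, and this form is recovered as well. Indeed, (3.6) gives $\tilde u^2+\tilde v^2\le\|\widehat T\|^2(u^2+v^2)$. Moreover, if $\tilde u,\tilde v$ are defined by equality in (3.6), then (3.9) holds for all real $u,v$. Hence $\|\widehat T\|^2\le1-\Delta<1$.

## 4. A test example

The following example is not needed for the proof. It shows that no weaker condition on $\xi,\eta,\zeta,\omega$ alone can replace (3.3) as a guarantee of (3.5).

**Example 4.1.** Fix $\xi,\zeta,\omega>0$ and $\eta\ge0$, and choose $\sigma\in\{1,-1\}$ with $1-\omega=\sigma a$. Take

$$n=1,\quad \mathcal L=[0,\infty),\quad M=1/\xi,\quad N=\sigma\eta/\xi,\quad B=-\sigma\zeta,\quad b=0,$$

so that $(0,0)$ is a fixed point. For $u,v\ge0$, the starting pair $x^{(0)}=\sigma u$, $y^{(0)}=-\omega\zeta v$ gives

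$$x^{(1)}=\varphi u+\delta v,\qquad y^{(1)}=-\sigma\omega\zeta\,(x^{(1)}+av).$$

Thus both inequalities in (3.6) are equalities at $k=0$.

Suppose that (3.3) fails. If $\varphi\ge1$, the choice $(u,v)=(1,0)$ raises the squared error from $1$ to $2\varphi^2$. If $\varphi<1$, then $a<1$, so $c>0$ and the minimum in (3.3) is its first entry. Hence $\Delta\le0$. The nonzero choice $(u,v)=(c\varphi,m)$ gives equality in (3.8), and so throughout (3.9). In both cases the error fails to decrease at the first step.

## 5. Concluding remarks

Lin's theorem follows from the nonexpansiveness of the absolute value, two triangle inequalities, a completed square and one use of the Cauchy–Schwarz inequality. The shape of the circular cone plays no role. Example 4.1 shows that (3.3) is sharp for a decrease of the weighted error at every step. It does not show that (3.3) is necessary for convergence, and weaker conditions for convergence are known in the componentwise case [7, 9].
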